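\documentclass[acmsmall,nonacm]{acmart}

\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}

\def\R{{\mathbb R}}
\def\Pb{{\mathbb P}}
\def\E{{\mathbb E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Fhat}{\widehat{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{How Much Data Must Be Outsourced? The Minimax Cost of a Good Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An organization that cannot afford many restarts of a non-convex training problem can send a subsample to a computing facility and ask for an initial point. Chen, Dong, and Tong showed that about $d\log(1/\rho)/\alpha^2$ data points suffice, where $d$ is the dimension, $\rho$ is the failure probability, and $\alpha$ is the gap between the global minimum and the $K$ other stationary points. We show, under weaker conditions on the loss, that the sample size can be reduced to order $d/\alpha^{2/3}+\log((K+1)/\rho)/\alpha^2$. Our procedures locate stationary points with half of the subsample and compare them with all of it. We prove a matching lower bound for arbitrary procedures, including the dependence on the radius of the attraction region and on the number of in-house runs. The change of procedure is necessary: the empirical minimizer needs order $d/\alpha$ data points on a landscape with only two stationary points.
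\end{abstract}

\keywords{Non-convex optimization, initialization, minimax sample complexity}

\maketitle

\section{Introduction}
The owner of a large dataset is often not the owner of a large computer. It can rent one, but every record it hands over costs something in privacy, transmission, or competitive advantage. The owner therefore wants to know the smallest amount of data that makes outside help useful.

Chen, Dong, and Tong \cite{cdt} posed this question for the minimization of a non-convex risk $F(\theta)=\E[f(\theta,X)]$ over the unit ball of $\R^d$. They divide the work into two phases.
\begin{itemize}
\item {\em Exploration:} A computing facility receives $n$ data points and returns one or several initial points.
\item {\em Exploitation:} The data organization runs a local algorithm $\cT$ on $F$ from these points.
\end{itemize}
Suppose that $\cT$ finds the global minimum from every point within distance $r$ of it, and that $F$ exceeds its minimum by at least $\alpha$ elsewhere. The main theorem of \cite{cdt} says that draws from the Gibbs density proportional to $\exp(-\beta\Fhat_n)$, where $\Fhat_n$ is the empirical risk and $\beta$ is large, are good initial points with probability about $1-\rho$. Up to a further factor $\log n$, it requires
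\begin{equation}\label{eq:old}
n\gtrsim \frac{d\log(1/\rho)}{(\mu\wedge r\wedge\alpha)^2},
\end{equation}
where $\mu$ is a local convexity constant.

The product $d/\alpha^2$ arises because $\Fhat_n$ is asked to approximate $F$ to accuracy $\alpha$ everywhere. The facility needs less. It must locate the wells of $F$ roughly and compare their depths accurately. The two tasks interact, because a depth measured at a fitted location has a bias of order $d/n$ that varies from well to well. We determine how much of this interaction can be removed.

{\bf Our contribution.}
Let $F$ have $K+1$ stationary points, and let the organization afford $L$ runs of $\cT$. Define
\begin{equation}\label{eq:new}
n^*(L,\rho)=\Big(d+\log\frac1\rho\Big)\Big(\frac1{r^{2}}+\frac1{\alpha^{2/3}}\Big)+\frac1{\alpha^2}\log\frac{1+K/L}{\rho}.
\end{equation}

First, we show that $n\gtrsim n^*(L,\rho)$ data points suffice. Theorem \ref{thm:sample} obtains the guarantee of \cite{cdt} with $n^*(1,\rho)$ in place of \eqref{eq:old}, after one term is added to the energy of the Gibbs density. Theorem \ref{thm:list} treats general $L$, and Theorem \ref{thm:eps} treats landscapes without a gap. The assumptions imply $\log(K+1)=O(d)$, so the order of \eqref{eq:new} never exceeds that of \eqref{eq:old}.

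Second, we show that \eqref{eq:new} is optimal up to a constant factor among all procedures, for $2L\le K+1\le e^{d/16}$ (Theorem \ref{thm:lower}). The terms involving $\alpha$ remain necessary when $\cT$ is gradient descent and each start is chosen after seeing the earlier runs.

Third, we show that the empirical minimizer, and the original Gibbs density at low temperature, need $n\gtrsim d/\alpha$ even when $K=1$ (Proposition \ref{prop:erm}). For example, take $K=1$, constant $r$ and $\rho$, and $\alpha=d^{-3/4}$. Then \eqref{eq:old} asks for order $d^{5/2}$ data points, the empirical minimizer needs at least order $d^{7/4}$, and the optimal order is $d^{3/2}$.

{\bf Related literature.}
The model and the idea of initializing by Gibbs sampling are due to \cite{cdt}, whose analysis builds on Mei, Bai, and Montanari \cite{mbm}. The logarithmic losses in \eqref{eq:old} can be removed by standard chaining. For instance, Zekhnini, Escande, and Iutzeler \cite[Lemma 1]{zei} bound the excess risk of non-convex empirical minimizers by $O(\sqrt{(d+\log(1/\rho))/n})$, which identifies the right well when $n\gtrsim(d+\log(1/\rho))/\alpha^2$. They also obtain rates of order $d/n$ by localization, and localized bounds for Gibbs densities appear in \cite{kcs}. These results concern the uncorrected empirical risk, to which the barrier of Proposition \ref{prop:erm} applies.

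The opposite biases of training and test losses are classical and underlie Akaike's criterion \cite{akaike}. Cortes et al.\ \cite{cortes} used the mean of the two losses to predict the asymptotic error of a classifier. Iyengar, Lam, and Wang \cite{ilw} give asymptotic bias corrections for data-driven optimization. We use the same cancellation. What we add is a finite-sample version with the optimal dependence on $d$, valid at all stationary points at once, and a single energy function that implements it.

The closest precedent for the exponent $2/3$ is the estimation of smooth functionals, studied by Nemirovski \cite{nem} and by Koltchinskii and Zhilova \cite{kz}. For a known $C^3$ functional of a Gaussian mean with identity covariance, the minimax error is of order $n^{-1/2}+(d/n)^{3/2}$ when $n\ge d$ \cite[Theorems 2.1 and 2.2]{kz}. Their estimator resamples the known Gaussian noise, whereas our data distribution is unknown and nonparametric. One of our lower bounds borrows from this literature the device of hiding small bumps on a packing of a sphere.

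{\bf Notations.}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $a\wedge b$ for the minimum, and $a\vee b$ for the maximum. The closed unit ball is $\Theta$, and $\cB_t(\theta)=\{\theta'\in\Theta:\|\theta'-\theta\|\le t\}$. Positive constants may change from line to line. The constant $C_0$ is absolute. The constants $c,C$, and those hidden in $\gtrsim$ and $O(\cdot)$, may depend only on the regularity parameters $\sigma,\eta,L^*,\tau$ of Section \ref{sec:theory}, which \eqref{eq:old} also treats as constants. Throughout, $0<\rho\le1/2$.

\section{Methodology}
We minimize $F(\theta)=\E_{X\sim\xi}[f(\theta,X)]$ over $\Theta$. Each $f(\cdot,x)$ is twice continuously differentiable, and these derivatives commute with the expectation. The facility receives independent draws $x_1,\ldots,x_n$ from $\xi$, with $n$ even. Let $\Fhat^{(1)}$ and $\Fhat^{(2)}$ be the empirical risks of the two halves of the sample, so that $\Fhat_n=(\Fhat^{(1)}+\Fhat^{(2)})/2$.

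An informal calculation motivates our procedures. Let $\theta^*$ be a local minimum of $F$ with Hessian $A$, let $a=\nabla\Fhat^{(1)}(\theta^*)$, and let $\hat\theta\approx\theta^*-A^{-1}a$ be the nearby minimum of $\Fhat^{(1)}$. Moving from $\theta^*$ to $\hat\theta$ lowers $\Fhat^{(1)}$ by about $\la a,A^{-1}a\ra/2$, which is of order $d/n$. On average it raises $\Fhat^{(2)}$ by about the same amount. The two changes cancel in $\Fhat_n(\hat\theta)$. We should therefore evaluate $\Fhat_n$ only at stationary points of $\Fhat^{(1)}$.

\paragraph{Procedure with the sampling approach}
We impose this restriction through a penalty. Define
\begin{equation}\label{eq:energy}
U(\theta)=\Fhat_n(\theta)+\|\nabla\Fhat^{(1)}(\theta)\|,\qquad
\pi_\beta(\theta)\propto\exp(-\beta U(\theta))\,1_{\{\theta\in\Theta\}}.
\end{equation}
The energy $U$ has no tuning parameter, and evaluating it takes one pass over the outsourced data. Algorithm \ref{alg:sample} is the sampling procedure of \cite{cdt} followed by their annealing rule, with $U$ in place of $\Fhat_n$.

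\begin{algorithm}
\caption{Sampling with the corrected energy}\label{alg:sample}
\begin{algorithmic}
\STATE{{\bf Input:} Data $x_1,\ldots,x_n$, inverse temperature $\beta$, a sampler, number of draws $M$.}
\STATE{{\bf Sampling:} Draw $\theta_1,\ldots,\theta_M$ with target density \eqref{eq:energy}.}
\STATE{{\bf Output:} A draw $\theta^0$ with the smallest value of $U$.}
\end{algorithmic}
\end{algorithm}

\paragraph{Procedure with the optimization approach}
If the organization can afford several runs, they should start in different wells. Algorithm \ref{alg:list} ranks the stationary points of $\Fhat^{(1)}$ and discards near-duplicates. The distance $\eta/L^*$ is defined by Assumption \ref{ass:morse}, and is not needed when $L=1$.

\begin{algorithm}
\caption{Locating on half of the data and ranking on all of it}\label{alg:list}
\begin{algorithmic}
\STATE{{\bf Input:} Data $x_1,\ldots,x_n$, number of in-house runs $L$.}
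\STATE{{\bf Initialization:} $\cC=\{\theta\in\Theta:\nabla\Fhat^{(1)}(\theta)=0\}$.}
\FOR{$j=1,\ldots,L$, stopping if $\cC$ is empty}
\STATE{Select $\theta_j\in\operatorname{argmin}_{\theta\in\cC}\Fhat_n(\theta)$.}
\STATE{Delete from $\cC$ all points at distance less than $\eta/L^*$ from $\theta_j$.}
\ENDFOR
\STATE{{\bf Output:} The selected points.}
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantee in finding the global minimum}\label{sec:theory}
This section gives the sample sizes at which the two algorithms succeed. All proofs are in Appendix \ref{sec:proof}.

\paragraph{Conditions on the landscape and the noise.}
The first condition is the strong Morse property of \cite{mbm}.

\begin{assumption}\label{ass:morse}
There are $\sigma,\eta,L^*>0$ such that $\nabla^2F$ is $L^*$-Lipschitz, $\|\nabla F(\theta)\|\ge\sigma$ when $\|\theta\|=1$, and every eigenvalue of $\nabla^2F(\theta)$ has absolute value at least $\eta$ when $\|\nabla F(\theta)\|\le\sigma$. The minimum $F^*$ of $F$ on $\Theta$ is attained at a stationary point $\theta_0^*$.
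\end{assumption}

Let $\theta_0^*,\ldots,\theta_K^*$ be the stationary points. Lemma \ref{lem:geom} shows that $K+1\le(1+L^*/\eta)^d$. We put $H=1\vee\sup_\Theta\|\nabla^2F\|$, and write $\cT(\theta)$ for the output of $\cT$ started at $\theta$.

\begin{assumption}\label{ass:gap}
There are $r>0$ and $\alpha\in(0,1]$ such that $\cT(\theta)=\theta_0^*$ on $\cB_r(\theta_0^*)$, this ball contains no other stationary point, and $F\ge F^*+\alpha$ on $\Theta\setminus\cB_r(\theta_0^*)$.
\end{assumption}

\begin{assumption}\label{ass:noise}
Let $Z(\theta)=f(\theta,X)-F(\theta)$. There is $\tau>0$ such that, for all $\theta\in\Theta$, $\|v\|\le1$, and $t\in\R$,
\[
\E e^{tZ(\theta)}\le e^{\tau^2t^2/2},\qquad
\E e^{t\la v,\nabla Z(\theta)\ra}\le e^{\tau^2t^2/2},\qquad
\E e^{|\la v,\nabla^2Z(\theta)v\ra|/\tau^2}\le2 .
\]
\end{assumption}

These conditions follow from Assumptions 1--4 of \cite{cdt}, after replacing $\alpha$ by $\alpha\wedge1$. We do not use their bounds on the Lipschitz constants of the individual gradients and Hessians.

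We need only a coarse approximation of the landscape, at a spatial scale $s$.

\begin{definition}\label{def:reg}
Let $0<s\le1\wedge\frac{\sigma}{2\eta}$, $\delta=\eta s/3$, and $D_k=\cB_s(\theta_k^*)$. Let $\cR_s$ be the event that both functions $Y=\Fhat^{(i)}-F$, $i=1,2$, satisfy $\sup_\Theta|Y|\le\delta$, $\sup_\Theta\|\nabla Y\|\le\delta$, and
\[
\|\nabla Y(\theta)-\nabla Y(\theta')\|\le\delta\sqrt{s\|\theta-\theta'\|}
\qquad\text{for all $k$ and all }\theta,\theta'\in D_k .
\]
\end{definition}

\begin{lemma}\label{lem:reg}
Under Assumptions \ref{ass:morse} and \ref{ass:noise}, $\Pb(\cR_s)\ge1-\rho/2$ whenever
\[
n\ge C_0\Big(d+\log\frac{K+1}{\rho}\Big)\Big(1+\frac{(\tau+\tau^2)^2}{\delta^2}\Big).
\]
\end{lemma}

The next proposition is the main step. On $\cR_s$, the empirical risk is accurate only to order $s$. Nevertheless, $U$ measures the depth of each well to order $s^3$, apart from a fluctuation that does not grow with $d$. Put
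\[
A_k=\nabla^2F(\theta_k^*),\quad a_k=\nabla\Fhat^{(1)}(\theta_k^*),\quad b_k=\nabla\Fhat^{(2)}(\theta_k^*),\quad
S_k=\Fhat_n(\theta_k^*)-\tfrac12\la a_k,A_k^{-1}b_k\ra .
\]

\begin{proposition}\label{prop:depth}
Suppose Assumptions \ref{ass:morse} and \ref{ass:noise} hold, and let $\gamma=(L^*+\eta)s^3$. On $\cR_s$:
\begin{itemize}
\item[(a)] Outside $\bigcup_kD_k$ we have $U\ge F+\delta$ and $\nabla\Fhat^{(1)}\ne0$.
\item[(b)] On $D_k$ we have $S_k-\gamma\le U\le S_k+\gamma+2\|\nabla\Fhat^{(1)}\|$.
\item[(c)] There is $\hat\theta\in\cB_{s/3}(\theta_0^*)$ with $\nabla\Fhat^{(1)}(\hat\theta)=0$.
\end{itemize}
Moreover, for every $k$ and every $t>0$,
\begin{equation}\label{eq:tail}
\Pb\big(\cR_s\cap\{|S_k-F(\theta_k^*)|>t\}\big)\le4\exp\big(-nt^2/(8\tau^2)\big).
\end{equation}
\end{proposition}

From now on we take
\begin{equation}\label{eq:s}
s=\min\Big\{1,\ r,\ \frac{\sigma}{2\eta},\ \frac{\eta}{3L^*},\ \Big(\frac{\alpha}{16(L^*+\eta)}\Big)^{1/3}\Big\},
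\end{equation}
so that $\gamma\le\alpha/16$. The uniform accuracy $\delta$ is thus of order $r\wedge\alpha^{1/3}$, compared with $\mu\wedge r\wedge\alpha$ in \cite{cdt}.

\subsection{Performance of the sampling approach}
We first show that $\pi_\beta$ concentrates on good initial points.

\begin{proposition}\label{prop:gibbs}
Suppose Assumptions \ref{ass:morse}--\ref{ass:noise} hold and $n\ge Cn^*(1,\rho)$. With probability at least $1-\rho$, the set $\Gamma=\{\theta\in\Theta:U(\theta)<F^*+13\alpha/16\}$ is contained in $\cB_r(\theta_0^*)$, and for all $\beta\ge0$,
\[
\pi_\beta(\Theta\setminus\Gamma)\le\exp\big(-\beta\alpha/2+d\log(CH/\alpha)\big).
\]
\end{proposition}

As in \cite{cdt}, the draws may be inexact and dependent.

\begin{assumption}\label{ass:sampler}
Given the data and the earlier draws, the law of each draw is within total variation distance $\delta_\beta$ of $\pi_\beta$.
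\end{assumption}

\begin{theorem}\label{thm:sample}
Suppose Assumptions \ref{ass:morse}--\ref{ass:sampler} hold and $n\ge Cn^*(1,\rho)$. Let $\cF_0$ be the event that the output of Algorithm \ref{alg:sample} has $\cT(\theta^0)\ne\theta_0^*$. For all $\beta\ge0$ and $M\ge1$,
\[
\Pb(\cF_0)\le\rho+\Big(\exp\big(-\beta\alpha/2+d\log(CH/\alpha)\big)+\delta_\beta\Big)^M .
\]
\end{theorem}

The same bound holds if $\cT$ is run from all $M$ draws. The corresponding exponent in \cite{cdt} is $-\beta\alpha/2+d\log\beta$, with $H$ treated as a constant. The saving in data therefore does not increase the required order of $\beta$ or $M$.

\subsection{Performance of the optimization approach}
With $L$ in-house runs, the number of competing stationary points is in effect divided by $L$.

\begin{theorem}\label{thm:list}
Suppose Assumptions \ref{ass:morse}--\ref{ass:noise} hold and $n\ge Cn^*(L,\rho)$. With probability at least $1-\rho$, one of the points returned by Algorithm \ref{alg:list} lies in $\cB_r(\theta_0^*)$, so that $\cT$ finds $\theta_0^*$ from it.
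\end{theorem}

The facility need not find every stationary point. The proof applies to any closed subset of $\cC$ that meets $D_0$.

\subsection{Extension to $\epsilon$-global minimum}
When several wells have nearly the same depth, it is natural to accept any of them.

\begin{theorem}\label{thm:eps}
Suppose Assumptions \ref{ass:morse}, \ref{ass:noise}, and \ref{ass:sampler} hold, and let $0<\epsilon\le c(r\wedge1)$. Suppose that $F(\cT(\theta))\le F^*+\epsilon$ on $\cB_r(\theta_k^*)$ for every $k$ with $F(\theta_k^*)\le F^*+\epsilon$. Define $n^*$ by \eqref{eq:new} with $\alpha=\epsilon$. If $n\ge Cn^*(1,\rho)$, the output of Algorithm \ref{alg:sample} satisfies
\[
\Pb\big(F(\cT(\theta^0))>F^*+\epsilon\big)\le\rho+\Big(\exp\big(-\beta\epsilon/2+d\log(CH/\epsilon)\big)+\delta_\beta\Big)^M .
\]
\end{theorem}

The corresponding result of \cite{cdt} uses order $d\log(1/\rho)/\epsilon^2$ data points.

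\section{Optimality of the sample size}\label{sec:lower}

\subsection{Arbitrary procedures}
An instance is a triple $(f,\xi,\cT)$ that satisfies Assumptions \ref{ass:morse}--\ref{ass:noise} and has $K+1$ stationary points. A procedure knows $f$ and all numerical parameters, receives $n$ independent draws from $\xi$, and may use randomness and unlimited computation. Assumption \ref{ass:gap} allows $\cT$ to fail everywhere outside $\cB_r(\theta_0^*)$, so a guarantee for all $\cT$ amounts to returning a point of this ball. Part (a) below concerns such guarantees. Part (b) shows that the terms involving $\alpha$ do not come from an unfavorable choice of $\cT$.

\begin{theorem}\label{thm:lower}
There are absolute constants $\sigma,\eta,L^*,\tau,c>0$ such that the following holds whenever
\[
2\le2L\le K+1\le e^{d/16},\qquad 0<r\le c,\qquad0<\alpha\le r^2/4,\qquad\rho\le1/4 .
\]
\begin{itemize}
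\item[(a)] Suppose a procedure returns $L$ points, and on every instance one of them lies in $\cB_r(\theta_0^*)$ with probability at least $1-\rho$. Then $n\ge c\,n^*(L,\rho)$.
\item[(b)] Let $\cT$ be projected gradient descent with a fixed step size in $(0,1]$. Suppose a procedure chooses $L$ starts one after another, and sees $F$ and its derivatives along all earlier runs. If on every instance some run converges to $\theta_0^*$ with probability at least $1-\rho$, then
\[
n\ge c\Big(\frac{d}{\alpha^{2/3}}+\frac1{\alpha^2}\log\frac{1+K/L}{\rho}\Big).
\]
\end{itemize}
\end{theorem}

Theorems \ref{thm:list} and \ref{thm:lower} show that the minimax sample size in this range is of order $n^*(L,\rho)$. The losses in the proof also satisfy the stronger regularity conditions of \cite{cdt}, so those conditions cannot reduce it. A restriction such as $\alpha\le r^2/4$ is natural, since Assumption \ref{ass:gap} forces $\alpha\le Hr^2/2$ when $r<1$. For $L=1$ and $K$ exponential in $d$, the lower bound has order $d/\alpha^2$. In that regime only the logarithmic factors of \eqref{eq:old} can be saved.

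\subsection{Procedures based on the empirical risk}
The next result explains why $\Fhat_n$ has to be corrected.

\begin{proposition}\label{prop:erm}
Let $d\ge12$, and let $r,\alpha$ and the regularity parameters be as in Theorem \ref{thm:lower}. There is an instance with $K=1$ such that, for each $n\le d/(8\alpha)$, the following holds with probability at least $1-e^{-d/16}$. Projected gradient descent on $F$ converges to the wrong local minimum from every global minimizer of $\Fhat_n$. Also, for every $\beta\ge0$, the density proportional to $\exp(-\beta\Fhat_n)$ on $\Theta$ gives $\cB_r(\theta_0^*)$ mass at most $e^{-\beta\alpha}$.
\end{proposition}

\section{Conclusion, Limitations, Future Works}
We have determined, up to constants, how much data a facility needs in order to initialize a search on a strongly Morse landscape. The factor $1/\alpha^2$ multiplies the logarithm of the number of competing stationary points, and the dimension is multiplied only by $1/r^2+1/\alpha^{2/3}$.

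The results have three limitations. 1) They concern data and in-house runs, and do not bound the facility's running time. Like \cite{cdt}, Theorem \ref{thm:sample} assumes a sampler for a multimodal density. Our energy is also non-smooth, and we have not tested it numerically. 2) The dependence on $\sigma,\eta,L^*,\tau$ can be read from the proofs, but we do not claim that it is optimal. 3) The lower bound leaves open the case $L>(K+1)/2$. A further question is whether stronger smoothness conditions lower the exponent $2/3$ for unknown data distributions, as \cite{kz} would suggest.

\appendix

\section{Technical verifications}\label{sec:proof}

\subsection{Approximation accuracy and data complexity}
We begin with two standard facts, proved here in the forms we need.

\begin{lemma}\label{lem:geom}
Suppose Assumption \ref{ass:morse} holds.
\begin{itemize}
\item[(i)] Distinct stationary points are at least $2\eta/L^*$ apart, and $K+1\le(1+L^*/\eta)^d$.
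\item[(ii)] If $\|\nabla F(\theta)\|<\sigma$, there is a continuous map $G_\theta:\{y:\|y\|<\sigma\}\to\Theta$ with $\nabla F(G_\theta(y))=y$ and $\|G_\theta(y)-\theta\|\le\|y-\nabla F(\theta)\|/\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\theta$ and $\theta+u$ are stationary, then $\eta\|u\|\le\|\nabla^2F(\theta)u\|\le L^*\|u\|^2/2$. This gives the separation, and comparing volumes gives the count.

For (ii), the set $O=\{\theta'\in\Theta:\|\nabla F(\theta')\|<\sigma\}$ avoids the boundary of $\Theta$ and is open. On $O$ the inverse Hessian is locally Lipschitz and has norm at most $1/\eta$. Solve
\[
\phi'(t)=\nabla^2F(\phi(t))^{-1}\big(y-\nabla F(\theta)\big),\qquad\phi(0)=\theta .
\]
Then $\nabla F(\phi(t))=(1-t)\nabla F(\theta)+ty$. For $t\le1$ the solution therefore stays in a compact subset of $O$, so it exists on $[0,1]$. Set $G_\theta(y)=\phi(1)$. The bound on the speed gives the distance estimate, and solutions depend continuously on $y$.
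\end{proof}

The second fact is Kolmogorov's continuity argument, with constants that do not depend on the dimension.

\begin{lemma}\label{lem:chain}
Let $T\subset\R^d$ be a compact subset of a ball of radius $s$, and let $p\ge8d$. Let $G$ be a continuous random field on $T$, with values in $\R$ or $\R^d$, such that $\|\la v,G(\theta)-G(\theta')\ra\|_{L^p}\le\kappa\|\theta-\theta'\|$ for all unit vectors $v$. Then
\[
[G]_{T,s}:=\sup_{\theta\ne\theta'}\frac{\|G(\theta)-G(\theta')\|}{\sqrt{s\|\theta-\theta'\|}}
\]
has $L^p$ norm at most $C_0\kappa$.
\end{lemma}

\begin{proof}
The unit sphere has a $1/2$-net with at most $5^d$ points. Hence every random vector $V$ satisfies
\begin{equation}\label{eq:net}
\big\|\,\|V\|\,\big\|_{L^p}\le2\cdot5^{d/p}\sup_{\|v\|=1}\|\la v,V\ra\|_{L^p}\le3\sup_{\|v\|=1}\|\la v,V\ra\|_{L^p}.
\end{equation}
For $j\ge0$, let $T_j\subset T$ be an $s2^{-j}$-net with at most $(3\cdot2^j)^d$ points. Let $R_j$ be the maximum of $\|G(x)-G(y)\|$ over $x\in T_j$ and $y\in T_j\cup T_{j+1}$ with $\|x-y\|\le4s2^{-j}$. There are at most $2(6\cdot2^j)^{2d}$ such pairs, so
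\[
\|R_j\|_{L^p}\le\big(2(6\cdot2^j)^{2d}\big)^{1/p}\cdot12\kappa s2^{-j}\le C_0\kappa s2^{-3j/4}.
\]
Given $\theta\ne\theta'$, choose $j\ge0$ with $s2^{-j}<\|\theta-\theta'\|\le2s2^{-j}$. Following their nearest points in $T_j,T_{j+1},\ldots$ gives $\|G(\theta)-G(\theta')\|\le3\sum_{i\ge j}R_i$. Thus $[G]_{T,s}\le(3/s)\sum_{i\ge0}2^{i/2}R_i$, and the $L^p$ norms of these terms are bounded by a geometric series.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Let $p=8d+\log(12(K+1)/\rho)$, so that $n\ge p$, and let $Y=\Fhat^{(i)}-F$. We use the moment forms of the Hoeffding and Bernstein inequalities \cite[Chapter 2]{ver}. An average of $m$ independent centered variables has $L^p$ norm at most $C_0\nu\sqrt{p/m}$ if their sub-Gaussian norms are at most $\nu$. The bound is $C_0\nu(\sqrt{p/m}+p/m)$ if their sub-exponential norms are at most $\nu$. Hence, for unit vectors $v,w$, each of
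\[
Y(\theta),\qquad\la v,\nabla Y(\theta)\ra,\qquad\la v,\nabla^2Y(\theta)w\ra
\]
has $L^p$ norm at most $\kappa=C_0(\tau+\tau^2)\sqrt{p/n}$. For the last one, write the bilinear form as the difference of the quadratic forms at $(v+w)/2$ and $(v-w)/2$.

Integration along segments and Minkowski's inequality show that $Y$ and $\nabla Y$ satisfy the hypothesis of Lemma \ref{lem:chain}. We have
\[
\sup_\Theta|Y|\le|Y(0)|+[Y]_{\Theta,1},\qquad
\sup_\Theta\|\nabla Y\|\le\|\nabla Y(0)\|+[\nabla Y]_{\Theta,1}.
\]
By that lemma and \eqref{eq:net}, these two suprema and the $K+1$ variables $[\nabla Y]_{D_k,s}$ have $L^p$ norm at most $C_0\kappa$. This is at most $\delta/e$ by the choice of $n$. Each variable thus exceeds $\delta$ with probability at most $e^{-p}$. The two halves give $2(K+3)\le6(K+1)$ variables, and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:depth}]
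(a) If $\|\nabla F(\theta)\|\le3\delta=\eta s$, which is less than $\sigma$, then $G_\theta(0)$ is a stationary point within distance $s$ of $\theta$. Outside $\bigcup_kD_k$ we therefore have $\|\nabla F\|>3\delta$, and so $\|\nabla\Fhat^{(1)}\|>2\delta$. Since $\Fhat_n\ge F-\delta$, this gives $U\ge F+\delta$.

(b) Let $\theta=\theta_k^*+u\in D_k$ and $w=\nabla\Fhat^{(1)}(\theta)$. On the segment from $\theta_k^*$ to $\theta$, the gradient of each $\Fhat^{(i)}-F$ differs from its initial value by at most $\delta s$. Taylor's formula for $F$ then gives
\begin{align*}
w&=a_k+A_ku+e,&\|e\|&\le L^*s^2/2+\delta s,\\
\Fhat_n(\theta)&=\Fhat_n(\theta_k^*)+\tfrac12\la a_k+A_ku,u\ra+\tfrac12\la b_k,u\ra+e',&|e'|&\le L^*s^3/6+\delta s^2 .
\end{align*}
Substitute $a_k+A_ku=w-e$ in the first inner product, and $u=A_k^{-1}(w-e-a_k)$ in the second. This yields
\[
\Fhat_n(\theta)=S_k+\tfrac12\la w-e,\ u+A_k^{-1}b_k\ra+e' .
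\]
Since $\|u+A_k^{-1}b_k\|\le s+\delta/\eta=4s/3$, we obtain
\[
|\Fhat_n(\theta)-S_k|\le\tfrac23s\|w\|+\tfrac12L^*s^3+\tfrac53\delta s^2\le\|w\|+\gamma .
\]
Both inequalities follow, because $U(\theta)=\Fhat_n(\theta)+\|w\|$.

(c) Let $G=G_{\theta_0^*}$. The continuous map $y\mapsto-\nabla(\Fhat^{(1)}-F)(G(y))$ sends the ball $\{\|y\|\le\delta\}$ into itself. By Brouwer's theorem it has a fixed point $y$. Then $\hat\theta=G(y)$ satisfies $\nabla\Fhat^{(1)}(\hat\theta)=y-y=0$ and $\|\hat\theta-\theta_0^*\|\le\delta/\eta=s/3$.

It remains to prove \eqref{eq:tail}. The variable $\Fhat_n(\theta_k^*)-F(\theta_k^*)$ is centered and sub-Gaussian with variance proxy $\tau^2/n$. The vector $b_k$ is centered because $\theta_k^*$ is stationary, and it is independent of $a_k$. On $\cR_s$ we have $\|a_k\|\le\delta$. Conditionally on any such value of $a_k$, we have $\|A_k^{-1}a_k\|\le1$, so $\frac12\la A_k^{-1}a_k,b_k\ra$ is centered and sub-Gaussian with variance proxy at most $\tau^2/n$. Apply the sub-Gaussian tail bound at level $t/2$ to each of the two variables.
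\end{proof}

\subsection{Performance analysis of the sampling approach}
By \eqref{eq:s} and $\alpha\le1$, we have $s^{-2}\le C(r^{-2}+\alpha^{-2/3})$. Also $\log(K+1)\le Cd$. By Lemma \ref{lem:reg}, the condition $n\ge Cn^*(L,\rho)$ therefore ensures
\begin{equation}\label{eq:budget}
\Pb(\cR_s^c)\le\frac\rho2,\qquad4\Big(1+\frac KL\Big)\exp\Big(-\frac{n\alpha^2}{512\tau^2}\Big)\le\frac\rho2 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:gibbs}]
Use \eqref{eq:tail} with $t=\alpha/8$ and \eqref{eq:budget} with $L=1$. With probability at least $1-\rho$, the event $\cR_s$ holds and $|S_k-F(\theta_k^*)|\le\alpha/8$ for all $k$. We work on this event.

Let $\theta\notin\cB_r(\theta_0^*)$, so that $\theta\notin D_0$. If $\theta$ lies in no $D_k$, Proposition \ref{prop:depth}(a) gives $U(\theta)\ge F^*+\alpha$. If $\theta\in D_k$ with $k\ge1$, part (b) gives
\[
U(\theta)\ge F(\theta_k^*)-\alpha/8-\alpha/16\ge F^*+13\alpha/16 .
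\]
Hence $\Gamma\subset\cB_r(\theta_0^*)$.

Next, let $t=\frac{\alpha}{32H}\wedge\frac s2$ and take $\hat\theta$ from part (c), so that $\cB_t(\hat\theta)\subset D_0$. We have $\delta^2s=\eta^2s^3/9\le\eta\alpha/144$ and $\eta\le H$. On $\cB_t(\hat\theta)$, Definition \ref{def:reg} thus gives
\[
\|\nabla\Fhat^{(1)}\|\le Ht+\delta\sqrt{st}\le Ht+\sqrt{\alpha Ht}/12\le\alpha/16 .
\]
By part (b), $U\le F^*+\alpha/8+\alpha/16+\alpha/8=F^*+5\alpha/16$ on this set. The set contains the ball $(1-t/2)\hat\theta+(t/2)\Theta$, which has a fraction $(t/2)^d$ of the volume of $\Theta$. Therefore
\[
\pi_\beta(\Theta\setminus\Gamma)\le\frac{e^{-\beta(F^*+13\alpha/16)}}{(t/2)^d\,e^{-\beta(F^*+5\alpha/16)}}=(2/t)^de^{-\beta\alpha/2}.
\]

Finally, we check that $t\ge c\alpha/H$. If $r<1$, then $\Theta$ has points at distance just above $r$ from $\theta_0^*$, so Assumption \ref{ass:gap} gives $\alpha\le Hr^2/2$. In all cases, then, $r\ge\alpha/H$. Since also $\alpha^{1/3}\ge\alpha/H$, formula \eqref{eq:s} gives $s\ge c\alpha/H$.
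\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Fix data for which the conclusions of Proposition \ref{prop:gibbs} hold. Given the earlier draws, each draw misses $\Gamma$ with probability at most $\pi_\beta(\Theta\setminus\Gamma)+\delta_\beta$. Conditioning successively, as in \cite{cdt}, shows that all draws miss $\Gamma$ with probability at most the $M$-th power of this number. If some draw lies in $\Gamma$, so does $\theta^0$, because $\Gamma$ is a sublevel set of $U$. In that case $\cT(\theta^0)=\theta_0^*$.
\end{proof}

\subsection{Performance analysis of the optimization approach}
\begin{proof}[Proof of Theorem \ref{thm:list}]
On $\cR_s$, Proposition \ref{prop:depth} shows that $\cC\subset\bigcup_kD_k$, that $\cC$ meets $D_0$, and that $|\Fhat_n-S_k|\le\alpha/16$ on $\cC\cap D_k$. Each $D_k$ has diameter at most $2s<\eta/L^*$. By Lemma \ref{lem:geom}(i), two different sets $D_k$ are more than $\eta/L^*$ apart. Each step of the algorithm thus deletes exactly the set $\cC\cap D_k$ from which it selected. The remaining set is compact, so the minima exist.

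Call $k\ge1$ misleading if $S_k<F^*+7\alpha/8$. If $S_0\le F^*+\alpha/8$, only misleading indices can be selected before the index $0$. Failure on $\cR_s$ therefore requires either $S_0>F^*+\alpha/8$ or at least $L$ misleading indices. By \eqref{eq:tail} and Markov's inequality, this has probability at most $4(1+K/L)\exp(-n\alpha^2/(512\tau^2))$. The result follows from \eqref{eq:budget} and $D_0\subset\cB_r(\theta_0^*)$.
\end{proof}

\subsection{Performance analysis for extension to $\epsilon$-global minimum}
\begin{proof}[Proof of Theorem \ref{thm:eps}]
Define $s$ and $\Gamma$ with $\alpha=\epsilon$. Since $\delta$ is of order $r\wedge\epsilon^{1/3}$, a small enough constant in the hypothesis $\epsilon\le c(r\wedge1)$ gives $\epsilon\le\delta$. As before, with probability at least $1-\rho$, the event $\cR_s$ holds and $|S_k-F(\theta_k^*)|\le\epsilon/8$ for all $k$.

Outside $\bigcup_kD_k$ we then have $U\ge F^*+\delta\ge F^*+\epsilon$. On a set $D_k$ with $F(\theta_k^*)>F^*+\epsilon$ we have $U\ge F^*+13\epsilon/16$. So each $\theta\in\Gamma$ lies within $s\le r$ of a stationary point of value at most $F^*+\epsilon$, and $F(\cT(\theta))\le F^*+\epsilon$.

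The volume estimate in the proof of Proposition \ref{prop:gibbs} used Assumption \ref{ass:gap} only to bound $s$ from below. Here $s=3\delta/\eta\ge\epsilon/H$, so that estimate holds again. We conclude as in the proof of Theorem \ref{thm:sample}.
\end{proof}

\subsection{Construction of the hard instances}
All constants in the rest of the paper are absolute. A cap $\{w:\la w,v\ra\ge1/2\}$ of the unit sphere of $\R^m$ has normalized measure at most $e^{-m/8}$ \cite[Lemma 2.2]{ball}. The caps around a maximal $1$-separated set cover the sphere, so such a set has at least $e^{m/8}$ points.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. The map $u\mapsto\chi(\|u\|)$ is a fixed smooth, compactly supported function of $\|u\|^2$. Its first three derivatives therefore have operator norms bounded independently of $d$. Let $r_0=1/128$.

\begin{lemma}\label{lem:template}
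Let $2\le K+1\le e^{d/16}$. There are points $z_0,\ldots,z_K$ and a smooth function $W\ge0$ on $\Theta$ with the following properties.
\begin{itemize}
\item[(i)] The Euclidean balls of radius $3r_0$ around the $z_k$ are disjoint and lie in $\Theta$. On the $k$-th ball, $W(\theta)=\|\theta-z_k\|^2/2$.
\item[(ii)] Outside the cores $\cB_{r_0}(z_k)$ we have $\|\nabla W\|\ge r_0/2$.
\item[(iii)] The first three derivatives of $W$ have norm at most $C_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $d\ge12$, we have $K+1\le e^{(d-1)/8}$. Choose $1$-separated unit vectors $v_0,\ldots,v_K$ orthogonal to the first basis vector $e_1$, and set
\[
\nu_k=-\tfrac45e_1+\tfrac35v_k,\qquad p_k=\tfrac{31}{32}\nu_k,\qquad z_k=p_k-r_0e_1 .
\]
The points $p_k$ are more than $1/2$ apart. Let $h(t)=-\int_t^\infty x\chi(4x)\,dx$. This function is nondecreasing, vanishes for $t\ge1/4$, and equals $h(0)+t^2/2$ for $t\le1/8$. Define
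\[
W(\theta)=w_0+r_0\la e_1,\theta\ra+\sum_kh(\|\theta-p_k\|),
\]
where $w_0$ makes the common value $W(z_k)$ zero. The summands have disjoint supports and are fixed smooth functions of $\|\theta-p_k\|^2$, which gives (iii). When $\|\theta-p_k\|\le1/8$, we have $W(\theta)=\|\theta-z_k\|^2/2$. Together with $\|z_k\|\le1-3r_0$, this gives (i), and it gives (ii) and $W\ge0$ on these balls.

Now let $\theta\in\Theta$ be at distance at least $1/8$ from every $p_k$. Since $\la e_1,z_0\ra\le-3/4$,
\[
W(\theta)=W(\theta)-W(z_0)\ge-r_0/4+h(1/8)-h(r_0)=3r_0/4-r_0^2/2>0 .
\]
Either $\nabla W(\theta)=r_0e_1$, or $\theta=p_k+t\omega$ with $\|\omega\|=1$, $t\ge1/8$, and $\nabla W(\theta)=r_0e_1+h'(t)\omega$. In the second case, suppose that $\|\nabla W(\theta)\|<r_0/2$. As $h'\ge0$, the angle between $\omega$ and $-e_1$ is then less than $\pi/6$. Hence
\[
\la\omega,\nu_k\ra\ge\tfrac45\cdot\tfrac{\sqrt3}2-\tfrac35\cdot\tfrac12>\tfrac14,
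\qquad\|\theta\|\ge\la\theta,\nu_k\ra>\tfrac{31}{32}+\tfrac1{32}=1 .
\]
This contradicts $\theta\in\Theta$, and (ii) follows.
\end{proof}

We now add noise in the cores. Let $\lambda=\alpha^{1/3}$. Fix a $1$-separated subset $V$ of the unit sphere of $\R^d$ with $|V|=2J$ and $J\ge e^{d/8}/4$. For a subset $V_1\subset V$, to be chosen later, put
\[
\psi(u)=\sum_{v\in V_1}\chi\big(2\|u/\lambda-v\|\big).
\]
At each point at most one summand is nonzero. The $j$-th derivative of $\psi$ has norm at most $C_0\lambda^{-j}$ for $j\le3$, and $\psi(u)=0$ for $\|u\|\ge3\lambda/2$. For $v\in V$, we have $\psi=1_{\{v\in V_1\}}$ near $\lambda v$.

A data point is $x=(g_k,y_k)_{k=0}^K$, with $g_k\in\R^d$ and $y_k\in\R$. Writing $u_k=\theta-z_k$, we define
\begin{equation}\label{eq:loss}
f(\theta,x)=W(\theta)+\sum_{k=0}^K\Big[\chi(\|u_k\|/r_0)\big(y_k-\la g_k,u_k\ra\big)-\alpha\psi(u_k)\Big].
\end{equation}
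The components $g_k\sim\cN(m_k,I_d)$ and $y_k\sim\cN(t_k,1)$ are independent. We will always have $\|m_k\|\le\lambda\vee3r$ and $-\alpha\le t_k\le0$, and $\psi$ will be constant near $m_k$. If the constant in $r\le c$ is small enough, the following statements hold.

\emph{Landscape.} The function $F-W$ is supported in the cores. Its Hessian has norm at most $C_0(\lambda+r+\alpha+\alpha/\lambda^2)\le1/2$, and its third derivative has norm at most $C_0(1+\alpha/\lambda^3)=2C_0$. Hence the eigenvalues of $\nabla^2F$ lie in $[1/2,3/2]$ on each $\cB_{3r_0}(z_k)$. The stationary points of $F$ are exactly the points $z_k+m_k$, and
\begin{equation}\label{eq:values}
F(z_k+m_k)=t_k-\|m_k\|^2/2-\alpha\psi(m_k)\le0 .
\end{equation}
Outside the cores, $F=W\ge0$. Thus Assumption \ref{ass:morse} holds with $\sigma=r_0/4$, $\eta=1/2$, and an absolute $L^*$.

\emph{Gradient descent.} The ball $\cB_{2r_0}(z_k+m_k)$ contains core $k$ and lies in $\cB_{3r_0}(z_k)$. On this ball, a step of size $\zeta\le1$ multiplies the distance to $z_k+m_k$ by at most $1-\zeta/2$. A run that enters core $k$ therefore converges to $z_k+m_k$ and enters no other core.

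\emph{Gap.} Suppose one of the values \eqref{eq:values} is smaller than all the others by at least $\alpha$, and let $\theta_0^*$ be the corresponding point. In its core, strong convexity gives $F\ge F^*+r^2/4\ge F^*+\alpha$ outside $\cB_r(\theta_0^*)$. The bound $F\ge F^*+\alpha$ also holds in the other cores and outside the cores. So Assumption \ref{ass:gap} holds for gradient descent.

\emph{Noise.} The map $u\mapsto\chi(\|u\|/r_0)(1,-u)\in\R^{d+1}$ and its first three derivatives have norm at most $C_0$. The variables in Assumption \ref{ass:noise} are thus centered Gaussians with bounded variance, and that assumption holds with an absolute $\tau$.

For comparison with \cite{cdt}, note that $\nabla^2F\succeq I_d/2$ wherever $\|\nabla F\|\le\sigma$. The Lipschitz constants of $\nabla f$ and $\nabla^2f$ are at most $C_0(1+\max_k(\|g_k\|+|y_k|))$, whose mean is $O(\sqrt d)$. Their additional regularity conditions therefore hold as well.

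\subsection{Proofs of the lower bounds}
We use the following testing bound. Consider two Gaussian laws with identity covariance whose means are at distance $D$. Suppose an event, possibly involving independent randomness, has probability at most $q\le1/2$ under the first law and at least $1-\rho\ge3/4$ under the second. Then
\begin{equation}\label{eq:np}
D^2\ge c\log\frac1{q\rho}.
\end{equation}
Indeed, the Neyman--Pearson lemma gives $D\ge\Phi^{-1}(1-q)+\Phi^{-1}(1-\rho)$, where $\Phi$ is the standard normal distribution function. Both terms are nonnegative, and $\Phi^{-1}(1-t)^2\ge c\log(1/t)$ for $t\le1/4$. If $q>1/4$, the second term alone suffices, because $\log(1/q)\le\log(1/\rho)$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first prove (b). Let $E_k$ be the event that some run enters core $k$. Each run enters at most one core, so $\sum_k1_{E_k}\le L$. For any reference law $\Pb_\circ$, whether or not it has a gap, there is thus an index $k$ with
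\begin{equation}\label{eq:rare}
\Pb_\circ(E_k)\le L/(K+1)\le1/2 .
\end{equation}
Until core $k$ is entered, the feedback does not depend on $(m_k,t_k)$. So $1_{E_k}$ is a fixed function of the data, the procedure's randomness, and the parameters $(m_j,t_j)_{j\ne k}$. If core $k$ contains the global minimum with gap $\alpha$, then $E_k$ must have probability at least $1-\rho$.

\emph{Step 1: the number of wells.} Take $V_1=\emptyset$ and all $m_j=0$. Under $\Pb_\circ$, let all $t_j=0$, and choose $k$ as in \eqref{eq:rare}. Changing $t_k$ to $-\alpha$ gives an instance whose global minimum is in core $k$. The means of the two Gaussian samples are at distance $\alpha\sqrt n$. By \eqref{eq:np},
\[
n\alpha^2\ge c\log\frac{K+1}{L\rho}.
\]
Since $1+K/L\le2(K+1)/L$ and $\rho\le1/4$, this implies
\begin{equation}\label{eq:step1}
n\ge\frac{c}{\alpha^2}\log\frac{1+K/L}{\rho}.
\end{equation}

\emph{Step 2: the dimension.} We show that $n\ge cd/\lambda^2$. For $d<64$ this follows from \eqref{eq:step1}. Let $d\ge64$, and suppose that $n\lambda^2\le d/16$.

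We split $V$ into two halves whose Gaussian mixtures are close, by a second-moment form of the soft covering argument \cite{wyner}. Let $P=\cN(0,I_d)^{\otimes n}$, and let $\ell_v$ be the density of $\cN(\lambda v,I_d)^{\otimes n}$ with respect to $P$. Then $\E_P\ell_v^2=e^{n\lambda^2}$. Arrange $V$ in pairs $(v_j,v_j')$, $j\le J$. For independent uniform signs $\omega_j$,
\[
\E_\omega\E_P\Big(\frac1J\sum_{j=1}^J\omega_j(\ell_{v_j}-\ell_{v_j'})\Big)^2
=\frac1{J^2}\sum_{j=1}^J\E_P(\ell_{v_j}-\ell_{v_j'})^2\le\frac{2e^{n\lambda^2}}J\le8e^{-d/16}.
\]
Fix signs for which the inner expectation obeys this bound. Put $v_j$ in $V_1$ if $\omega_j=1$, and put $v_j'$ in $V_1$ otherwise. Let $V_0=V\setminus V_1$. By the Cauchy--Schwarz inequality, the mixtures $Q_i=J^{-1}\sum_{v\in V_i}\cN(\lambda v,I_d)^{\otimes n}$ satisfy
\[
\|Q_1-Q_0\|_{TV}\le\sqrt2\,e^{-d/32}<1/4 .
\]

Use this $V_1$ in \eqref{eq:loss}, and take all $t_j=0$. Under $\Pb_\circ$, draw the $m_j$ independently and uniformly from $\lambda V_0$, and then draw the data. Choose $k$ as in \eqref{eq:rare}. Define $\Pb_k$ in the same way, except that $m_k$ is uniform on $\lambda V_1$. Under $\Pb_k$, the value \eqref{eq:values} is $-\lambda^2/2-\alpha$ in core $k$ and $-\lambda^2/2$ in every other core. So $\Pb_k$ is a mixture of instances with global minimum in core $k$, and $\Pb_k(E_k)\ge3/4$.

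Among the variables that determine $1_{E_k}$, only the $n$ observations of $g_k$ have different laws under $\Pb_\circ$ and $\Pb_k$. They are independent of the other variables, and their laws are $Q_0$ and $Q_1$. Hence
\[
\Pb_k(E_k)\le\Pb_\circ(E_k)+\|Q_1-Q_0\|_{TV}<3/4,
\]
a contradiction. Together with \eqref{eq:step1}, this proves (b).

\emph{Step 3: the radius.} A procedure as in (a) is also a procedure as in (b), so it obeys the bound just proved. Now take $V_1=\emptyset$, $t_0=-\alpha$, and $m_0=3rv$ with $v\in V$, and set all other parameters to zero. The target balls $\cB_r(z_0+3rv)$ are disjoint for different $v$. Under the reference law with $m_0=0$, some target ball therefore contains a returned point with probability at most
\[
L/|V|\le e^{-d/16}\le1/2 .
\]
Under the corresponding instance, this probability is at least $1-\rho$. The means of the two samples are at distance $3r\sqrt n$, so \eqref{eq:np} gives $n\ge cd/r^2$.

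Finally, $r^{-2}+\alpha^{-2/3}\le2\alpha^{-2}$, so \eqref{eq:step1} also covers the remaining term $(r^{-2}+\alpha^{-2/3})\log(1/\rho)$ of \eqref{eq:new}. This proves (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:erm}]
Use \eqref{eq:loss} with $K=1$ and $V_1=\emptyset$. Let $g_0=0$, $y_0=-\alpha$, and $y_1=0$ be deterministic, and let $g_1\sim\cN(0,I_d)$. The verification of the assumptions is unchanged. We have $\theta_0^*=z_0$ and $F^*=-\alpha$.

Let $\bar g$ be the sample mean of $g_1$. Then $n\|\bar g\|^2$ is chi-squared with $d$ degrees of freedom, and it is at least $d/2$ with probability at least $1-e^{-d/16}$ \cite[Lemma 1]{lm}. On this event $\|\bar g\|\ge2\sqrt\alpha$. Put $u=2\sqrt\alpha\,\bar g/\|\bar g\|$, so that $\|u\|\le r$. For $\|w\|\le r$, the cutoff equals $1$ at both $w$ and $u+w$, and
\[
\Fhat_n(z_0+w)=-\alpha+\tfrac12\|w\|^2,\qquad
\Fhat_n(z_1+u+w)\le-2\alpha+\la u-\bar g,w\ra+\tfrac12\|w\|^2 .
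\]
Outside core $1$ we have $\Fhat_n=F\ge-\alpha$. Every global minimizer of $\Fhat_n$ thus lies in core $1$, from which gradient descent on $F$ converges to $z_1$.

For the second claim, integrate over $\|w\|\le r$ and pair $w$ with $-w$. Since $\cosh\ge1$,
\[
\int_{\cB_r(z_1+u)}e^{-\beta\Fhat_n}\,d\theta\ge e^{2\beta\alpha}\int_{\|w\|\le r}e^{-\beta\|w\|^2/2}\,dw
=e^{\beta\alpha}\int_{\cB_r(z_0)}e^{-\beta\Fhat_n}\,d\theta .
\]
The mass of $\cB_r(z_0)$ is therefore at most $e^{-\beta\alpha}$.
\end{proof}

\end{document}
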